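# Adversarial Procurement with Additive Error Vanishing in the Number of Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A protocol must buy one proof from $n$ provers, any $a$ of whom may be corrupted, and it suffers a penalty $C$ if no proof arrives. Payments are nonnegative. Bahrani, Neuder and Weinberg showed that the best *designated* mechanism is within an additive $1$ of optimal. They conjectured that either a designated or a *symmetric* mechanism is always exactly optimal.

We prove that the better of the two is within an additive $O(a^{-1/3})$ of optimal, uniformly in $n$ and $C$. When a constant fraction of the provers may be corrupted, the error is $O(\log^2 n/n)$. Designated mechanisms alone cannot do this, because their error can approach $1$. The error also cannot be removed: with one honest prover, the conjecture fails for $n=5$ and for every large odd $n$. Finally, for large markets with a small corrupted fraction, we widen the range of penalties in which a designated mechanism is known to be exactly optimal.

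## 1 Introduction

Validity proofs let a blockchain hand expensive computation to a few specialists while everyone else checks the result cheaply. A specialist cannot forge a proof, but it can withhold one. The protocol must therefore pay for some redundancy, and it would like to pay for as little as possible.

**Leaders and committees.** Bahrani, Neuder and Weinberg [2] model this as mechanism design against a Byzantine adversary, and two families of mechanisms emerge from their analysis. A designated mechanism has a leader who always proves and backups who prove with a common probability. A symmetric mechanism has the committee but no leader. Their main theorem says that the best designated mechanism exceeds the optimal loss by at most the cost of one proof.

**The last proof.** Their lower bound assumes that the protocol pays nothing when the adversary withholds. A leader makes this possible, since the leader's silence reveals the attack. Without a leader, the protocol must infer the attack from random deliveries, and it might do so better by giving different provers different probabilities. To improve the guarantee, one has to bound what every such asymmetric design can gain.

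**Our work.** We show that the gain tends to zero as the number of corruptions grows. The proof converts any mechanism that beats all designated mechanisms into a symmetric mechanism of almost the same loss.

### 1.1 Summary of results

**The main result replaces the additive error $1$ of [2, Thm. 3.11] by an error that vanishes as $a\to\infty$, whatever the penalty and the number of honest provers.** We work with unit proving costs and nonnegative payments. Let $D$, $S$ and $\mathrm{OPT}$ be the optimal losses of designated, symmetric and arbitrary mechanisms. For all $n>a\ge2$ and $C>1$, Theorem 9 gives
$$\min\{D,S-\varepsilon\}\le \mathrm{OPT}\le\min\{D,S\},\qquad \varepsilon=O\Big(\min\Big\{a^{-1/3},\frac{n^2\ln^2a}{a^3}\Big\}\Big).$$
The hidden constant is absolute. We do not compute it, and for small $a$ we do not improve on the bound $1$.

Three further results accompany the theorem.

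- The gap $D-\mathrm{OPT}$ can be arbitrarily close to $1$ (Proposition 11), so a second family is needed.
- The equality $\mathrm{OPT}=\min\{D,S\}$, conjectured in [2, §4], is false (Example 12 and Theorem 13).
- A designated mechanism is exactly optimal when $D$ lies between a large constant and a small multiple of $\min\{a,(n/a)^2\}$ (Theorem 10). In large markets with small $\alpha=a/n$, this reaches $\ln C=\Theta(\alpha^{-2})$. The analysis in [2] reaches $\ln C=\Theta(\alpha^{-1}\ln(1/\alpha))$.

### 1.2 Related work

The model, the two families and the conjecture are from [2], whose guarantee is the best we know of. We reuse three of its ideas: concentrating probability on a subcommittee, averaging payments over permutations, and equalizing attacks by an alternating-sign solution. In [2] the averaging is applied to profiles that are already symmetric. Most of our work goes into applying it to profiles that are not.

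Wang et al. [9] and Garimidi, Neuder and Roughgarden [6] design prover markets and procurement auctions with other objectives. Babaioff, Feldman and Nisan [1] study a principal who induces mixed strategies, without corruptions. Moscibroda, Schmid and Wattenhofer [7] study a game with both selfish and Byzantine players.

Lemma 6 compares a sum of independent Bernoulli variables with a binomial. It is a pointwise counterpart of the total variation bounds of Ehm [5] and Roos [8], and it uses a two-coordinate identity familiar from that literature. Dümbgen and Wellner [4] bound the corresponding ratio against a Poisson law. Our plan of locating the maximum and then interpolating is in their spirit.

## 2 Model

**Setup.** We follow [2]. There are $n=a+h$ provers, with $a\ge2$ and $h\ge1$, and a penalty $C>1$. Prover $i$ delivers a proof ($d_i=1$) at cost $1$, independently with probability $s_i$. It is paid $p_i(\mathbf d)\ge0$. A *mechanism* is a pair $(p,\mathbf s)$ such that $\mathbf s$ is a Nash equilibrium for the payoffs $p_i(\mathbf d)-d_i$.

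**Loss.** The adversary chooses a set $A$ of $a$ provers and fixes their actions without seeing the others' coins. The loss of the mechanism is
$$\max_{A,\mathbf d_A}\ \mathbb E\Big[\sum_ip_i(\mathbf d)+C\,\mathbf 1\{\mathbf d=\mathbf 0\}\ \Big|\ \mathbf d_A\Big],$$
and $\mathrm{OPT}$ is the infimum of the loss over all mechanisms.

**Designated mechanisms.** Fix $j\in[h]$ and $\sigma\in(0,1)$. One leader always delivers, and $a+j-1$ backups deliver with probability $\sigma$. By [2, Lem. 3.10 and its proof], this profile is an equilibrium of a rule whose total payment is $1+(a+j-1)\sigma$ if the leader delivers and $0$ otherwise. The best designated loss is
$$D=\min_{j,\sigma}\ \max\{1+(a+j-1)\sigma,\ C(1-\sigma)^j\}.\tag{1}$$
Taking $j=1$ shows that $D\le (a+1)C/(C+a)<\min\{C,a+1\}$.

**Symmetric mechanisms.** Each member of a committee of size $k=a+j$, where $j\in[h]$, delivers with probability $\sigma\in(0,1)$. If $x\ge1$ members deliver, they share a prize $f(x)\ge0$ equally. This is an equilibrium exactly when the expected prize is $k\sigma$. We write $S$ for the infimum of the loss over these mechanisms. The values $D$ and $S$ are called $\hat D_j$ and $\hat S_k$ in [2].

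**Notation.** We order the provers so that $s_1\ge\dots\ge s_n$, and we write $|\mathbf d|=\sum_i d_i$. Put
$$s(I)=\sum_{i\in I}s_i,\qquad \pi(I)=\prod_{i\in I}(1-s_i),\qquad \chi(u)=-\ln(1-u),$$
$$H=\{a+1,\dots,n\},\qquad \theta=s_{a+1},\qquad \bar s=s(H)/h.$$
Hidden constants are absolute, and "large" means larger than an absolute constant.

## 3 Results

We start with an example in which a leader is unnecessary, because an attack visibly lowers the number of deliveries.

**Example 1 (Threshold prize).** Suppose that $k\sigma\le L$ and $C(1-\sigma)^j\le L$, where $k=a+j$. Pay a fixed prize $P$ if at least $(j+a/2)\sigma$ members deliver, and nothing otherwise. Let $\zeta=\exp(-(a\sigma)^2/(8L))$. By the Chernoff and Bernstein inequalities, $\mathrm{Bin}(k,\sigma)$ misses the threshold with probability at most $\zeta$, and $\mathrm{Bin}(j,\sigma)$ reaches it with probability at most $\zeta$. The equilibrium prize thus satisfies $P\le L/(1-\zeta)$, and
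$$S\le\max\{P,\ \zeta P+L\}\le \frac{L}{1-\zeta}.\tag{2}$$

This suggests the following division. A *challenger* is a mechanism with loss $L<D$. It is *sparse* if $a\theta<10\sqrt{L\ln a}$, and *dense* otherwise. Example 1 will handle dense challengers. Since $L<a+1$, a sparse challenger has $\theta=O(\sqrt{(\ln a)/a})$.

Section 3.1 describes the shape of a challenger. Section 3.2 makes sparse challengers symmetric and states the main theorem. Section 3.3 locates the transition between the two families.

### 3.1 Designated equilibria

The honest set can be replaced by a uniform committee with the same failure probability.

**Lemma 2 (Uniform committees).** *For every challenger and every $c\ge0$, there are $j\in[h]$ and $\sigma\in[\theta/2,1)$ with $(1-\sigma)^j=\pi(H)$ and $(c+j)\sigma\le c\theta+s(H)$.*

**Lemma 3 (Challengers are nearly uniform).** *A challenger with loss $L$ satisfies:*

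1. $L<D\le 1+(a-1)\theta+s(H)$;
2. $\sum_{i\le a}(s_i-\theta)<1-\theta$;
3. *$\theta-\bar s<3/a$, provided that $a\ge13$ and $\theta\le1/10$.*

Proofs in Appendix A.1. A few provers may still act as partial leaders. We silence them and show that the rest are paid enough without them. From now on,
$$\eta=K\Big(\theta+\frac{\ln a}{a}\Big),$$
where $K\ge20$ is an absolute constant chosen in Appendix A.5.

**Lemma 4 (Removing the leaders).** *Consider a sparse challenger with $a$ large. Let $F(\mathbf d)$ be its total payment for $\mathbf d\ne\mathbf 0$, and let $F(\mathbf 0)=0$. There is an integer $b\in[1,20/\eta]$ such that, with $t=\sum_{i>b}s_i$ and $\omega=t/L$:*

1. $t\le L\le t+2$;
2. $\mathbb E[F\mid d_1=\dots=d_b=0]\ge t+(b-1)\eta\omega$;
3. $\sum_{b<i\le a}(s_i-\theta)^2=O(\omega\eta\ln a)$.

Proof in Appendix A.2. The surplus in part 2 arises because several partial leaders sometimes duplicate each other's work. It will pay for returning them as ordinary committee members.

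### 3.2 Symmetric equilibria

It is convenient to postpone the equilibrium condition. A *scheme* is a triple $(k,\sigma,f)$ with $k=a+j$, $j\in[h]$, $\sigma\in(0,1)$, $f\ge0$ and $f(0)=0$. Let
$$G(i)=\mathbb E f(i+\mathrm{Bin}(j,\sigma)),\qquad \beta=\mathbb Ef(\mathrm{Bin}(k,\sigma))=\mathbb EG(\mathrm{Bin}(a,\sigma)).$$
We call $\beta$ the *budget* and $k\sigma$ the *mass*. The scheme has *level $\Lambda$ for penalty $C'$* if $G(i)\le\Lambda$ for $0\le i\le a$ and $G(0)+C'(1-\sigma)^j\le\Lambda$. In that case $\beta\le\Lambda$.

**Lemma 5 (Operations on schemes).** *Let $(k,\sigma,f)$ be a scheme with $G\le\Lambda$ on $\{0,\dots,a\}$.*

- *(a) Rescaling. If it has level $\Lambda$ for penalty $C$ and $\beta>0$, then $S\le\Lambda\max\{1,k\sigma/\beta\}$.*
- *(b) Thinning. For $\sigma'\in[\sigma,1)$, there is a scheme $(k,\sigma',f')$ with budget $\beta$, $G'\le\Lambda$ and $G'(0)=G(0)$.*
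- *(c) Padding. For an integer $0\le g\le n-k$, there is a scheme $(k+g,\sigma,f')$ with budget $\beta$, $G'\le\Lambda$ and $G'(0)=\mathbb EG(N)$. Here $N\in\{0,\dots,a\}$ has mean $ag\sigma/(k+g)$.*
- *(d) Smoothness. If $\sigma\le1/2$ and $v=(j+1)\sigma\in[4,a^2/4]$, then $G(i)\le G(0)+O(\Lambda i/\sqrt v)$ for $0\le i\le a$.*
- *(e) Penalty floor. If $0<L<D$, $\sigma\le1/2$, $z\ge0$ and $k\sigma\le L+z$, then $C(1-\sigma)^j>e^{-2z-2}L$.*

Proof in Appendix A.3. Prizes can be very large on rare outcomes, so we need a pointwise comparison of delivery counts.

**Lemma 6 (Density ratio).** *Let $r\ge4$, and let $u_1,\dots,u_r\in[0,2/3]$ have mean $\sigma\in(0,1/4]$. Put $V=\sum_i(u_i-\sigma)^2$. Let $Q$ be the mass function of a sum of independent $\mathrm{Bernoulli}(u_i)$ variables, and let $B_r$ be that of $\mathrm{Bin}(r,\sigma)$. Then $Q(x)\le\big(1+O(V/(r\sigma))\big)B_r(x)$ for all $x$.*

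Proof in Appendix A.4. The next lemma is the core of the reduction. It allows a set $Z$ of low-probability provers to be left out.

**Lemma 7 (Symmetrization).** *In the setting of Lemma 4, let $Z\subsetneq H$ consist of the last $|Z|$ provers, and let $R=\{b+1,\dots,n\}\setminus Z$. Put $\sigma=s(R)/|R|$ and $V=\sum_{i\in R}(s_i-\sigma)^2$. Assume either that $Z=\emptyset$, or that $|Z|\le|R|$ and $a\sigma\ge4\ln a$. Then*
$$V/\omega=O(\eta\ln a+L/a)=O(1).$$
*There is a scheme with $k=n-|Z|$ and probability $\tilde\sigma\in[\sigma,4\sigma]$ that has level $\Lambda=L+O(V/\omega)$ for penalty $C\pi(Z)$ and satisfies*
$$t\le k\tilde\sigma+s(Z)\le\beta+3V+\eta\omega.$$

Proof in Appendix A.5. The case $Z=\emptyset$ has two consequences.

**Lemma 8 (Sparse challengers).** *For large $a$, a sparse challenger with loss $L$ satisfies $S\le L+O(\eta\ln a+L/a)$. If $L$ is also large, then $L=\Omega((n/a)^2)$.*

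Proof in Appendix A.6. The term $L/a$ need not be small. When it is not, we use a nonempty $Z$, which yields a uniform bound.

**Theorem 9 (Reduction with vanishing error).** *There is an absolute constant $K_0$ with the following property. For all $n>a\ge2$ and $C>1$, every mechanism with loss $L$ satisfies $D\le L$ or $S\le L+\varepsilon$, where*
$$\varepsilon=K_0\min\Big\{a^{-1/3},\ \frac{n^2\ln^2a}{a^3}\Big\}.$$
*Hence $\min\{D,S-\varepsilon\}\le\mathrm{OPT}\le\min\{D,S\}$.*

Proof in Appendix A.7.

**Remark (The error is one-sided).** No error is charged to the designated alternative. Whenever $D\le S-\varepsilon$, the best designated mechanism is exactly optimal among all mechanisms.

### 3.3 Transition between the two families

Lemma 8 also shows that no challenger exists when an attack is small compared with the fluctuations of the honest count.

**Theorem 10 (Exact optimality of designated mechanisms).** *There is an absolute constant $K_1$ such that $\mathrm{OPT}=D$ whenever $K_1\le D\le\min\{a,(n/a)^2\}/K_1$.*

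**Proposition 11 (The constant 1 is tight for designated mechanisms).** *Fix a rational $\alpha\in(0,1)$ and a real $m>1/(1-\alpha)$, and put $\zeta=e^{-\alpha^2m/8}$. Let $a=\alpha n$ and $C=m(1-m/n)^{-h}$. Then $D\le m+1$ and, as $n\to\infty$,*
$$D-S\ge1-\frac1{(1-\alpha)m}-\frac{m\zeta}{1-\zeta}-o(1).$$
*In particular, the supremum of $D-\mathrm{OPT}$ over all instances is $1$.*

Proofs in Appendix A.8.

**Remark (Location of the transition).** Fix a small $\alpha=a/n$ and let $n\to\infty$. Then (1) becomes $D=Ce^{-(1-\alpha)(D-1)}$, so $D=\Theta(\ln C)$ for large $C$. The limit computed in [2, §3.3] certifies designated optimality for $\ln C<x$, where $x>0$ solves $1+x=e^{\alpha x}$. This $x$ is $\Theta(\alpha^{-1}\ln(1/\alpha))$. Theorem 10 reaches $\ln C=\Theta(\alpha^{-2})$. By Proposition 11, designated optimality fails once $\ln C$ is a large multiple of $\alpha^{-2}\ln(1/\alpha)$. The exponent $2$ is therefore correct.

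## 4 Discussion

Theorem 9 establishes the conjecture $\mathrm{OPT}=\min\{D,S\}$ up to an error that vanishes as $a\to\infty$. The exact statement is false.

**Example 12 (Five provers).** Let $n=5$, $h=1$ and $C=64/15$. Put $L=64/25$, so that $C=5L/3$. Take $\mathbf s=(\frac12,\frac12,\frac12,\frac12,\frac25)$, and let the protocol's total cost be as follows.

| | odd number of deliveries | even number of deliveries |
|---|---|---|
| $d_5=0$ | $L/3$ | $5L/3$ |
| $d_5=1$ | $0$ | $2L$ |

At $\mathbf d=\mathbf 0$ this cost is the penalty, and elsewhere it is paid out. Prover 5 receives $2$ in the bottom right cell. All other money is shared equally by the deliverers among provers $1,\dots,4$.

Each row averages to $L$ with weights $(\frac12,\frac12)$, and each column averages to $L$ with weights $(\frac35,\frac25)$. So every attack costs exactly $L$. The expected total payment in equilibrium is $L-\frac3{80}C=\frac{12}5$. Prover 5 receives $\frac25$ of this amount in absolute terms, and by symmetry each other prover receives $\frac12$. Only deliverers are paid, so every prover is indifferent, and $\mathbf s$ is an equilibrium.

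Thus $\mathrm{OPT}\le2.56$. In contrast, $D=5C/(C+4)=80/31>2.58$, and Appendix B.1 shows that $S\ge2.5605$.

The failure persists in large markets.

**Theorem 13 (Counterexamples of every large odd size).** *Let $h=1$. For every sufficiently large odd $n$, there is a $C>1$ with $\mathrm{OPT}<\min\{D,S\}$.*

Proof in Appendix B.2.

### 4.1 Recommendations to practitioners

A designer who faces many possible corruptions and cannot slash should evaluate both families and take the better one. For fixed $k$ and $\sigma$, the best symmetric rule solves a linear program [2]. By Lemma 5(a) and (b), multiplying $\sigma$ by $1+\delta$ raises its value by a factor of at most $1+\delta$, so $\sigma$ can be searched on a geometric grid. The saving over the designated mechanism is at most one proof per round. It therefore matters mainly when a single task is expensive.

## 5 Conclusion

With nonnegative payments, designated and symmetric mechanisms together are optimal up to an additive $O(a^{-1/3})$, although they are not always exactly optimal. We do not know the best possible rate. An exact description of the optimum for every finite instance remains open, as does the analogue of Theorem 9 with slashing.

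## A Section 3 appendices

Fix a mechanism with loss $L$, and define $F$ as in Lemma 4. Corrupted provers can imitate honest ones, so
$$\mathbb E[F+C\mathbf 1\{\mathbf d=\mathbf 0\}\mid \mathbf d_A]\le L\qquad\text{whenever }|A|\le a.\tag{3}$$
If $s_i>0$, equilibrium and nonnegativity give $\mathbb E[p_i\mid d_i=1]\ge1$. Hence, as in [2],
$$L\ge\mathbb EF\ge s([n])\ge a\theta+s(H),\qquad L\ge C\pi(H).\tag{4}$$
Also $L\ge s([n])+\pi([n])\ge1$. A challenger has $L<\min\{C,a+1\}$, so (4) gives $0<\theta<1$.

### A.1 Proofs of Lemmas 2 and 3

For $c\ge0$ and $M>0$, define $\psi(j)=(c+j)(1-e^{-M/j})$ for real $j>0$. Its derivative with respect to $x=M/j$ is
$$e^{-x}\Big(c-M\,\frac{e^x-1-x}{x^2}\Big).$$
The bracket is decreasing in $x$. Therefore *on any closed interval, $\psi$ attains its minimum at an endpoint.*

*Proof of Lemma 2.* Take $M=-\ln\pi(H)$ and $j_0=M/\chi(\theta)\in[1,h]$. Convexity of $\chi$ gives $\chi(s_i)/\chi(\theta)\le s_i/\theta$ for $i\in H$. Thus $\psi(j_0)=(c+j_0)\theta\le c\theta+s(H)$. Some $j\in\{\lfloor j_0\rfloor,\lceil j_0\rceil\}$ has $\psi(j)\le\psi(j_0)$. Put $\sigma=1-e^{-M/j}$. Since $j\le2j_0$, we have $1-\sigma\le\sqrt{1-\theta}\le1-\theta/2$. ∎

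*Proof of Lemma 3.* Apply Lemma 2 with $c=a-1$. The second term in (1) is then $C\pi(H)\le L<D$, so the first term is at least $D$. This proves part 1. Combining it with $s([n])\le L$ proves part 2.

For part 3, let $\sigma_1=1-\pi(H)^{1/h}$. The same reasoning with $j=h$ gives $L<1+n\sigma_1$. Let
$$v=\frac1h\sum_{i\in H}(s_i-\bar s)^2\le\bar s(\theta-\bar s).$$
Expanding $\ln(1-u)$ about $\bar s$ gives $1-\sigma_1\ge(1-\bar s)\exp\big(-v/(2(1-\theta)^2)\big)$. Hence $\sigma_1\le\bar s+v/1.62$. By (4), and because $n\bar s\le L<a+1$,
$$a(\theta-\bar s)\le L-n\bar s<1+\frac{a+1}{1.62}(\theta-\bar s)\le1+\frac{2a}3(\theta-\bar s).\qquad∎$$

### A.2 Proof of Lemma 4

Here and in Appendix A.5, hidden constants do not depend on $K$, and $a$ is large in terms of $K$.

Let $b^*=\lfloor20/\eta\rfloor$, so that $b^*<a/2$ and $b^*\theta\le1$. For $i\le b^*$, put
$$t_i=\sum_{l>i}s_l,\qquad \omega_i=t_i/L\in(0,1],\qquad q_i=1-\pi([i]),\qquad \Gamma_i=s([i])-q_i=\sum_{l\le i}s_lq_{l-1}.$$
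Lemma 3(1) gives
$$L<1+(i-1)\theta+t_i\le2+t_i,\tag{5}$$
which proves part 1 for any $b\le b^*$. We also have $\eta\omega_i\ge\theta$. Indeed, if $L>4$ then $\omega_i\ge1/2$. If $L\le4$, then $t_i\ge a\theta/2$ gives $\omega_i\ge a\theta/8$, while $\eta\ge K/a$.

Let $b$ be the largest $i\le b^*$ with $\Gamma_i\ge(i-1)\eta\omega_i$. The index $i=1$ qualifies. Write $z=\mathbb E[F\mid \mathbf d_{[b]}=\mathbf 0]$. By (3) and (4),
$$t+q_b+\Gamma_b=s([n])\le q_bL+(1-q_b)z.$$
Since $\Gamma_b\ge(b-1)\theta$, (5) gives $L<1+t+\Gamma_b$. Lemma 3(2) gives $s_1<1$, so $q_b<1$. Substituting the bound on $L$ and dividing by $1-q_b$ yields $z\ge t+\Gamma_b$. This proves part 2.

Next, (3) gives $z\le L$. As $F(\mathbf 0)=0$, it also gives
$$z\le\sum_{i>b}s_i\,\mathbb E[F\mid \mathbf d_{[b]}=\mathbf 0,\ d_i=1]\le Lt.$$
Hence $\Gamma_b\le\min\{2,(L-1)t\}\le12\omega$, as one checks separately for $L>4$ and $L\le4$. It follows that $b\le1+12/\eta<b^*$.

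For $b<i\le b^*$, maximality of $b$ gives $\Gamma_i<i\eta\omega\le20$. Keeping only the terms with $l>\lfloor i/2\rfloor$ gives
$$\Gamma_i\ge\frac{is_i}2\big(1-e^{-is_i/3}\big).$$
These two bounds force $is_i=O(1)$, and then $s_i^2=O(\eta\omega/i)$. So the indices $b<i\le b^*$ contribute $O(\omega\eta\ln a)$ to the sum in part 3. In particular $s_{b^*}=O(\eta)$. By Lemma 3(2), the indices $b^*<i\le a$ contribute at most $s_{b^*}\min\{1,t\}$. This is $O(\eta\omega)$, because $\omega\ge t/(t+2)$. ∎

### A.3 Proof of Lemma 5

(a) The prize $(k\sigma/\beta)f$ has expectation $k\sigma$, so it defines a symmetric mechanism. Any attack on exactly $a$ members costs at most $\Lambda\max\{1,k\sigma/\beta\}$. An attack on fewer members is a mixture of such attacks. Deliveries by outsiders leave the payments unchanged and can only avert the penalty.

(b) Let $f'(x)=\mathbb Ef(\mathrm{Bin}(x,\sigma/\sigma'))$. Then $G'(i)=\mathbb EG(\mathrm{Bin}(i,\sigma/\sigma'))$, and the budget is unchanged.

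(c) Choose $g$ of the $k+g$ members uniformly at random and ignore them. Let $f'$ be the expected value of $f$ at the number of deliveries by the others. The budget is unchanged. Suppose that $J$ corrupted members are ignored, and that $i'\le a-J$ of the remaining corrupted members deliver. The expected prize is then $\mathbb EG(i'+\mathrm{Bin}(J,\sigma))\le\Lambda$. For $G'(0)$, take $N=\mathrm{Bin}(J,\sigma)$ and note that $\mathbb EJ=ag/(k+g)$.

(d) Let $B$ be the mass function of $\mathrm{Bin}(j,\sigma)$, and let $z=\lfloor\sqrt v\rfloor\le v/2$. We claim that for all integers $x$,
$$B(x-1)-B(x)\le\frac{e^4}{z}B(x-1-z).\tag{6}$$
For $1\le y\le j+1$, we have
$$1-\frac{B(y)}{B(y-1)}=\frac{1-v/y}{1-\sigma}.$$
So the left side of (6) is positive only if $v<x\le j+1$. In that case it equals $\xi B(x-1)$, where $\xi=(1-v/x)/(1-\sigma)$. For $x-z\le y\le x-1$, we have $y\ge v/2$, and therefore
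$$\ln\frac{B(y-1)}{B(y)}\ge\frac{1-v/y}{1-\sigma}\ge\xi-\frac{4z}v.$$
Summing over these $y$ gives $B(x-1-z)\ge e^{z\xi-4}B(x-1)\ge e^{-4}z\xi B(x-1)$, which is (6).

Since $f\ge0$ and $2z\le a$, (6) implies that for $0\le i<z$,
$$G(i+1)-G(i)\le \frac{e^4}zG(i+1+z)\le \frac{e^4\Lambda}z.$$
This proves (d) for $i\le z$. For $i>z$, use $G(i)\le\Lambda$.

(e) Suppose the claim fails. As $L<C$, there is a $\sigma_0\in(0,\sigma)$ with $C(1-\sigma_0)^j=L$. Then $\chi(\sigma)-\chi(\sigma_0)\ge(2z+2)/j$. Since $\chi'\le2$ on $[0,1/2]$, we get $\sigma-\sigma_0\ge(z+1)/j$. Hence $1+k\sigma_0\le L$, and (1) gives $D\le L$, a contradiction. ∎

### A.4 Proof of Lemma 6

Let $m=r\sigma$. Write $Q_i$ and $Q_{il}$ for the mass functions with the indicated summands omitted, and write $\nabla Q(x)=Q(x)-Q(x-1)$. Since $Q_i-Q_l=(u_i-u_l)\nabla Q_{il}$,
$$(1-\sigma)(x+1)Q(x+1)-\sigma(r-x)Q(x)=\sum_i(u_i-\sigma)Q_i(x)=\frac1r\sum_{i<l}(u_i-u_l)^2\,\nabla Q_{il}(x).$$
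For $0\le x<r$, the left side has the sign of $(Q/B_r)(x+1)-(Q/B_r)(x)$. A sum of independent Bernoulli variables is unimodal, and its modes lie within $1$ of its mean [3]. Each $Q_{il}$ has mean in $[m-2,m]$. Therefore $Q/B_r$ attains its maximum at some $x$ with $|x-m|\le3$. Fix this $x$.

*Case $m\ge1$.* Stirling's formula gives $B_r(x)=\Omega(m^{-1/2})$. For $\lambda\in[0,1]$, let $Q^\lambda$ have parameters $\sigma+\lambda(u_i-\sigma)$. The same pairing gives
$$\frac{d}{d\lambda}Q^\lambda(x)=-\sum_i(u_i-\sigma)\nabla Q_i^\lambda(x)=-\frac\lambda r\sum_{i<l}(u_i-u_l)^2\,\nabla^2Q^\lambda_{il}(x).$$
The law $Q^\lambda_{il}$ has variance $w\ge(m-2)/3$. Its characteristic function at $\xi$ has modulus at most $e^{-2w\sin^2(\xi/2)}$. By Fourier inversion,
$$|\nabla^2Q^\lambda_{il}(x)|\le\frac1{2\pi}\int_{-\pi}^{\pi}\xi^2e^{-2w\sin^2(\xi/2)}\,d\xi=O\big((1+w)^{-3/2}\big)=O(m^{-3/2}).$$
Since $r^{-1}\sum_{i<l}(u_i-u_l)^2=V$, we obtain $Q(x)-B_r(x)=O(Vm^{-3/2})$, which suffices.

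*Case $m<1$.* Now $x\le3$ and $V\le m$. Let $\bar o$ be the mean of the odds $u_i/(1-u_i)$. Direct calculation gives
$$\bar o-\frac\sigma{1-\sigma}=\frac1r\sum_i\frac1{1-u_i}-\frac1{1-\sigma}=\frac1r\sum_i\frac{(u_i-\sigma)^2}{(1-u_i)(1-\sigma)^2}\le\frac{3V}{r(1-\sigma)^2}.\tag{7}$$
By Maclaurin's inequality, $Q(x)\le(1-\sigma)^r\binom rx\bar o^{\,x}$. Hence $Q(x)/B_r(x)\le(1+4V/m)^3=1+O(V/m)$. ∎

### A.5 Proof of Lemma 7

Put $r=|R|$, $a'=a-b\ge a/2$, $j=r-a'=h-|Z|$ and $\eta_0=\eta/K$. Let $B_l$ be the mass function of $\mathrm{Bin}(l,\sigma)$.

**Step 0: sizes.** By Lemma 3(2), $s_i\le\theta+1/2\le2/3$ on $R$, and $\sigma\le\theta+2/a$. Since $|Z|\le r$, we have $t/2\le r\sigma\le t$. Moreover,
$$\sigma=O(\omega\eta_0),\tag{8}$$
because $\omega\ge1/2$ if $L>4$, and $\sigma\le2t/a\le8\omega/a$ if $L\le4$. The mean minimizes the sum of squared deviations, so
$$V\le\sum_{i>b}(s_i-\bar s)^2\le2\sum_{b<i\le a}(s_i-\theta)^2+2a(\theta-\bar s)^2+(\theta-\bar s)s(H).$$
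Lemma 4(3), Lemma 3(3) and $a\theta\le2t$ now give $V=O(\omega\eta\ln a+t/a)$, as claimed.

**Step 1: averaging.** Let $\Phi(\mathbf d_R)=\mathbb E[F\mid \mathbf d_{[b]}=\mathbf 0,\mathbf d_R]$. Define
$$f(x)=\frac{\mathbb E[\Phi\,\mathbf 1\{|\mathbf d_R|=x\}]}{B_r(x)}\quad(0\le x\le r),\qquad G(i)=\sum_xf(x)B_j(x-i),$$
with $f(x)=0$ for $x>r$. By Lemma 4(2),
$$\mathbb EG(\mathrm{Bin}(a',\sigma))=\mathbb E\Phi\ge t+(b-1)\eta\omega.\tag{9}$$
Let $A$ be a uniformly random $a'$-subset of $R$. Given any $\mathbf d_R$ with $|\mathbf d_R|=x$, the event $|\mathbf d_A|=i$ has probability $B_{a'}(i)B_j(x-i)/B_r(x)$. Applying (3) to $[b]\cup A$ therefore gives
$$B_{a'}(i)G(i)=\mathbb E[\Phi\,\mathbf 1\{|\mathbf d_A|=i\}]\le L\Pr(|\mathbf d_A|=i)-\mathbf 1\{i=0\}\,C\pi(Z)\pi(R).\tag{10}$$
By Lemma 6 and the same conditional probability, $\Pr(|\mathbf d_A|=i)\le\rho B_{a'}(i)$, where $1\le\rho=1+O(V/t)$. So for $i\le a'$,
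$$G(i)\le\Lambda:=\rho L=L+O(V/\omega).$$

Let $1-\tilde\sigma$ be the harmonic mean of the numbers $1-s_i$, $i\in R$. By (7) and $V\le r\sigma$, we have $\sigma\le\tilde\sigma\le\sigma+3V/r\le4\sigma$. Put $\nu=\Pr(\mathbf d_A=\mathbf 0)$. Maclaurin's inequality gives
$$\nu\le B_{a'}(0),\qquad \frac\nu{\pi(R)}=\mathbb E\prod_{i\in R\setminus A}\frac1{1-s_i}\le(1-\tilde\sigma)^{-j}.$$
Dividing (10) at $i=0$ by $\nu$, we conclude that
$$G(0)+C\pi(Z)(1-\tilde\sigma)^j\le L.\tag{11}$$

**Step 2: truncation.** Reset $f(x)$ to $0$ for $x=0$ and for $x>a'+j\sigma$. This only decreases $G$. Since $B_j$ is nondecreasing up to $j\sigma$, the new $G$ is nonincreasing for $i\ge a'$. Thus $G\le\Lambda$ on all of $\{0,\dots,a\}$.

We check that the left side of (9) falls by only $O(\omega/a)$. For $a'+j\sigma<x\le r$,
$$\frac{B_r(x)}{B_j(x-a')}=\prod_{l=1}^{a'}\frac{(j+l)\sigma}{x-a'+l}\le\prod_{l=1}^{a'}\frac{(j+l)\sigma}{(j+l)\sigma+l(1-\sigma)}\le\Big(\frac t{t+a/8}\Big)^{a/4}.$$
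The last step keeps only the factors with $l\ge a'/2$. Before truncation $G(a')\le\Lambda=O(a)$, and $t=\omega L\le2a\omega$. So these $x$ contributed at most $\Lambda(8t/a)(16/17)^{a/4-1}=O(\omega/a)$.

If $Z=\emptyset$, then $f(0)$ was already $0$. Otherwise it contributed at most $G(0)(1-\sigma)^{a'}\le Le^{-a\sigma/2}=O(1/a)$. In this case $t\ge2$, so $\omega\ge1/2$.

**Step 3: returning the $b$ provers.** Let $W=\Lambda-G$, which lies in $[0,\Lambda]$. We claim that
$$\mathbb EW(\mathrm{Bin}(a,\sigma))\le\mathbb EW(\mathrm{Bin}(a',\sigma))+O(b\omega\eta_0).\tag{12}$$
If $L\le4$, couple the two binomials so that they differ with probability at most $b\sigma$. Then use $\Lambda=O(1)$ and (8).

If $L>4$, then $\omega\ge1/2$. Put $i_0=6a\sigma+5\ln a=O(a\eta_0)$. For $i\le i_0$,
$$\frac{B_a(i)}{B_{a'}(i)}\le\prod_{l=0}^{i-1}\frac{a-l}{a-b-l}\le e^{4bi_0/a}=1+O(b\eta_0),$$
where we used $b\eta_0\le1$. By (9), Step 2 and Lemma 4(1), $\mathbb EW(\mathrm{Bin}(a',\sigma))=O(1)$. By Chernoff's bound, the values $i>i_0$ contribute at most $\Lambda2^{-i_0}=O(1/a)$ to the left side of (12). This proves (12).

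**Step 4: accounting.** Let $k=a+j=r+b$. By (8), (9), (12) and Step 2, there is an absolute constant $c_0$ such that the scheme $(k,\sigma,f)$ satisfies
$$\beta\ge t+(b-1)\eta\omega-c_0b\omega\eta_0,\qquad t\le k\tilde\sigma+s(Z)\le t+3V+c_0b\omega\eta_0.$$
Fix $K=\max\{20,2c_0\}$. Then $k\tilde\sigma+s(Z)\le\beta+3V+\eta\omega$. Finally, raise $\sigma$ to $\tilde\sigma$ by Lemma 5(b). By (11), the resulting scheme has level $\Lambda$ for penalty $C\pi(Z)$. ∎

### A.6 Proof of Lemma 8

Apply Lemma 7 with $Z=\emptyset$. The ratio $(3V+\eta\omega)/t$ is $O(\eta\ln a+1/a)$, so $\beta\ge t/2$. Lemma 5(a) gives
$$S\le\Lambda\Big(1+\frac{2(3V+\eta\omega)}t\Big)=L+O(\eta\ln a+L/a).$$

For the second claim we may assume that $a\le n/2$. Each of $n\tilde\sigma$, $\beta$ and $\Lambda$ is within $O(1)$ of $L$. Lemma 5(e) gives $G(0)\le\Lambda-\Omega(L)$. Since $(h+1)\tilde\sigma=\Theta(L)$, Lemma 5(d) applies, and
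$$\beta=\mathbb EG(\mathrm{Bin}(a,\tilde\sigma))\le\Lambda-\Omega(L)+O(a\tilde\sigma\sqrt L).$$
For large $L$, this forces $a\tilde\sigma=\Omega(\sqrt L)$. As $\tilde\sigma=O(L/n)$, we get $L=\Omega((n/a)^2)$. ∎

### A.7 Proof of Theorem 9

The prize $f(x)=x$, with $k=a+1$ and $\sigma$ near $1$, shows that $S\le a+1$. By enlarging $K_0$, we may therefore assume that $a$ is large. Fix a challenger with loss $L$. We must show that $S\le L+\varepsilon$.

**Dense challengers.** Lemma 2 with $c=a$, together with (4), supplies a committee as in Example 1 with $a\sigma\ge5\sqrt{L\ln a}$. Then $\zeta\le a^{-3}$, and (2) gives $S\le L+O(a^{-2})$.

**Sparse challengers: the bound involving $n$.** By Lemma 3(1),
$$L<1+n\theta<1+10(n/a)\sqrt{L\ln a}.$$
Hence $L=O((n/a)^2\ln a)$ and $\eta=O(n\ln a/a^2)$. Lemma 8 gives $S\le L+O(n^2\ln^2a/a^3)$.

**Sparse challengers: the uniform bound.** Note that $\eta\ln a=O(a^{-1/3})$. Let $\gamma=K'a/L^{3/2}$, where $K'$ is a large absolute constant. If $\gamma\ge1$, then $L\le(K'a)^{2/3}$ and Lemma 8 suffices. So assume that $\gamma<1$. Until the last paragraph, hidden constants do not depend on $K'$.

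*Choosing $Z$.* Now $L>a^{2/3}$ is large, so Lemma 8 gives $a\theta\ge a(L-1)/n=\Omega(\sqrt L)$. Therefore $\gamma a\theta=\Omega(K'a/L)$, which is at least $24$ for large $K'$. Let $Z=\{i:s_i<(1-\gamma)\theta\}$. By Lemma 3(3),
$$\bar s\ge(1-\gamma/8)\theta,\qquad |Z|\le\frac{h(\theta-\bar s)}{\gamma\theta}\le\frac{3n}{\gamma a\theta}\le\frac n8.$$
In particular, $L/2\le n\theta\le2L$. Sparsity then gives $a/n\le2a\theta/L\le1/8$.

The set $R$ arises from $H$ by deleting its smallest entries and adding entries that are at least $\theta$. So its mean satisfies $\sigma\ge\bar s$, and $a\sigma=\Omega(\sqrt L)\ge4\ln a$. Thus Lemma 7 applies. Its scheme has $j\ge3n/4$ and $\tilde\sigma=\Theta(\theta)$. Moreover,
$$V\le\sum_{i\in R}(s_i-\theta)^2\le O(\eta\ln a)+\gamma\theta\, h(\theta-\bar s)=O\big(\eta\ln a+K'/\sqrt L\big).\tag{13}$$

*Replacing $Z$.* Let $g=\lceil\sum_{i\in Z}\chi(s_i)/\chi(\tilde\sigma)\rceil$. Then $g\le|Z|$ and $(1-\tilde\sigma)^g\le\pi(Z)$. The function $\chi(u)/u$ has derivative at least $1/2$, and its value at $\tilde\sigma$ is at most $2$. For $i\in Z$ we have $\tilde\sigma-s_i\ge\gamma\theta/2$, so $\tilde\sigma\chi(s_i)/\chi(\tilde\sigma)\le(1-\gamma\theta/8)s_i$. Hence
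$$g\tilde\sigma\le\tilde\sigma+(1-\gamma\theta/8)\,s(Z).\tag{14}$$
Pad the scheme with $g$ provers by Lemma 5(c). The new mass is at most $\beta+O(1)\le L+O(1)$. Put
$$\delta=\frac{ag\tilde\sigma}{n\sqrt L},\qquad P=C(1-\tilde\sigma)^{j+g}.$$
Since $(j+1)\tilde\sigma=\Theta(L)$, parts (c), (d) and (e) of Lemma 5 give absolute constants $c_1,c_2>0$ with
$$G'(0)+P\le\Lambda+c_1\delta L,\qquad P\ge c_2L.$$

*Restoring the level.* The bound on $|Z|$ gives $\delta=O(1/(\gamma\sqrt L))=O(1/K')$. So $u=2c_1\delta/c_2\le1$ for large $K'$. Raise the probability by $u/(j+g)$ using Lemma 5(b). This multiplies $P$ by at most $e^{-u}\le1-u/2$, so the scheme now has level $\Lambda$ for penalty $C$. The mass grows by at most $2u$.

We have $a/(n\sqrt L)=\gamma L/(K'n)\le2\gamma\theta/K'$. So for large $K'$,
$$2u\le(\gamma\theta/8)\,(\tilde\sigma+s(Z)).$$
By (14), the final mass is at most $k\tilde\sigma+s(Z)+2\tilde\sigma\le\beta+O(V+\eta)$.

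Now fix $K'$. Since $\omega\ge1/2$ and $\beta\ge L-O(1)$, Lemma 5(a) and (13) give $S\le L+O(V+\eta)=L+O(a^{-1/3})$. ∎

### A.8 Proofs of Theorem 10 and Proposition 11

*Proof of Theorem 10.* Suppose that a challenger exists. By Lemma 3(1) and (4), $D-1\le L<D$. For large $K_1$, both $L$ and $a$ are therefore large, and $\theta\le L/a\le1/10$. Lemma 3(3) gives $a\theta<aL/n+3\le\sqrt L+3$, so the challenger is sparse. Lemma 8 then gives $L=\Omega((n/a)^2)$. For large $K_1$, this contradicts $L<(n/a)^2/K_1$. ∎

*Proof of Proposition 11.* Take $j=h$ and $\sigma=m/n$. Then (1) gives $D\le m+1$, and (2) gives $S\le m/(1-\zeta)$.

Let $(j,\sigma')$ attain (1). Then
$$j\chi(\sigma')\ge\ln\frac C{m+1}\ge M:=(1-\alpha)m-\frac1m>0.$$
Use $\psi$ from Appendix A.1 with this $M$ and $c=a-1$. We get $D\ge1+\psi(j)\ge1+\min\{\psi(1),\psi(h)\}$. As $n\to\infty$, $\psi(1)\to\infty$ and $\psi(h)\to M/(1-\alpha)$. This proves the displayed bound.

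Letting $m\to\infty$ shows that the supremum of $D-\mathrm{OPT}$ is at least $1$. It is at most $1$ by [2, Thm. 3.11], or by Lemma 3(1) and (4). ∎

## B Section 4 appendices

In this appendix $h=1$ and $n=a+1$ is odd, so a symmetric committee contains all $n$ provers. For a number $L$ and a profile $\mathbf s$, write $\pi=\pi([n])$ and
$$U=(C-L)\pi,\qquad W=L\prod_is_i,\qquad \Psi_L(\mathbf s)=\sum_is_i+C\pi+a(U-W).$$
We write $\Psi_L(\sigma)$ for the value at the constant profile:
$$\Psi_L(\sigma)=n\sigma+(nC-aL)(1-\sigma)^n-aL\sigma^n.$$

### B.1 The symmetric lower bound in Example 12

**Lemma 14 (Symmetric certificate).** *A symmetric mechanism with probability $\sigma$ and loss at most $L$ satisfies $\Psi_L(\sigma)\le L$.*

*Proof.* Let $c_0=C$, let $c_i=f(i)$ for $i\ge1$, and put $w_i=\sigma^i(1-\sigma)^{n-i}(L-c_i)$. The attack with $i$ deliveries gives $w_i+w_{i+1}\ge0$ for $0\le i\le a$. Also $w_0=-U$ and $w_n\le W$. The equilibrium condition gives $\sum_i\binom niw_i=L-n\sigma-C\pi$.

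Since $a$ is even, the numbers $\lambda_i=\binom ai+(-1)^ia$ are nonnegative. Therefore
$$0\le\sum_{i=0}^a\lambda_i(w_i+w_{i+1})=\sum_{i=0}^n\binom niw_i+a(w_0+w_n)\le L-\Psi_L(\sigma).\qquad∎$$

Now let $n=5$ and $C=64/15$, and suppose that a symmetric mechanism has loss at most $L=2.5605$.

- *Case $\sigma\ge0.48$.* The cost under honest play is $5\sigma+C(1-\sigma)^5$. It is increasing on $[0.48,1]$ and exceeds $2.562$ at $0.48$, which is impossible.
- *Case $\sigma\le0.48$.* Both $5C-4L$ and $4L$ exceed $10$, and $(1-\sigma)^4+\sigma^4\ge1/8$. So $\Psi_L$ is decreasing on $[0,1]$. Then $\Psi_L(\sigma)\ge\Psi_L(0.48)>2.5607$, contradicting Lemma 14.

Hence $S\ge2.5605$.

### B.2 Proof of Theorem 13

**Choice of the penalty.** For $\sigma\in[2/a,3/a]$, define
$$L=\frac{1+a\sigma}{1+a\sigma^a},\qquad T=\frac{1-aL\sigma^a}{(1-\sigma)^a},\qquad C=\frac{T+aL}n,\qquad s_0=1-\frac LC=\frac{T-L}{T+aL}.$$
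Then $\Psi_L(u)=nu+T(1-u)^n-aLu^n$. Substitution gives
$$\Psi_L'(\sigma)=0,\qquad \Psi_L(\sigma)=1+a\sigma-aL\sigma^a=L.\tag{15}$$
If $\sigma=x/a$ and $a\to\infty$, then $as_0\to(e^x-1-x)/(1+x)$. This limit is below $x$ at $x=2$ and above $x$ at $x=3$. So for large $a$, the intermediate value theorem gives a $\sigma\in(2/a,3/a)$ with $s_0=\sigma-L\sigma^a/2$. Fix this $\sigma$, and note that $1<L<\min\{C,4\}$.

**Neither family has loss below $L$.** By (15), $C(1-s_0)=L<1+as_0$. The two terms in (1) therefore cross to the left of $s_0$, and $D>L$.

Suppose that a symmetric mechanism with probability $u$ has loss $L'<L$. Then $u\le4/n$ by (4), and Lemma 14 gives $\Psi_L(u)\le\Psi_{L'}(u)\le L'<L$. For large $a$, however,
$$\kappa(u):=\frac{\Psi_L''(u)}{na}=T(1-u)^{n-2}-aLu^{n-2}>0\qquad\text{on }[0,4/n].$$
By (15), the minimum of $\Psi_L$ on this interval is $L$, a contradiction. Hence $S\ge L$.

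**An asymmetric mechanism with loss below $L$.** For small $\delta>0$, take
$$\mathbf s=(\sigma+\delta,\sigma-\delta,\sigma,\dots,\sigma),\qquad L'=L-\delta^3.$$
Then $\Psi_{L'}(\mathbf s)=L-\kappa(\sigma)\delta^2+o(\delta^2)<L'$. Define $U$ and $W$ from $L'$ and $\mathbf s$. The inequalities
$$s_i<1/2,\qquad C(1-s_i)<L',\qquad U>W$$
hold at $\delta=0$ for large $a$. The second holds because $s_0<\sigma$, and the third because $U=\Omega(1/n)$ while $W=L\sigma^n$. So they hold for small $\delta$.

Let $\mu$ be the law of $\mathbf d$, and let $\mathbf e_i$ be the $i$th unit vector. Define
$$w(\mathbf 0)=-U,\qquad w(\mathbf e_i)=U,\qquad w(\mathbf d)=(-1)^{|\mathbf d|+1}W\ \text{ for }|\mathbf d|\ge2.$$
Let the total cost at $\mathbf d$ be $L'-w(\mathbf d)/\mu(\mathbf d)$. At $\mathbf 0$ this equals $C$. It is nonnegative at $\mathbf e_i$ because $C(1-s_i)<L'$. It is nonnegative elsewhere because $\mu(\mathbf d)\ge\prod_is_i$.

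An attack leaves one prover $i$ honest. For the corresponding $\mathbf d$ with $d_i=0$, its expected cost is
$$L'-\frac{w(\mathbf d)+w(\mathbf d+\mathbf e_i)}{\mu(\mathbf d)+\mu(\mathbf d+\mathbf e_i)}\le L',$$
since the numerator is $0$ or $U-W$. Also $\sum_{\mathbf d}w(\mathbf d)=a(U-W)$. So the expected total payment is $L'-C\pi-a(U-W)$, which exceeds $\sum_is_i$ because $\Psi_{L'}(\mathbf s)<L'$.

Scale the payments down until their expectation is $\sum_is_i$, and split each payment equally among the deliverers. By symmetry at $\delta=0$, prover $i$'s expected payment differs from $s_i$ by an error that tends to $0$ with $\delta$. These errors sum to zero. For each $i\ge2$, cancel prover $i$'s error by a transfer between provers $1$ and $i$ at the outcome $\mathbf e_1+\mathbf e_i$. This also cancels prover 1's error. As $\delta\to0$, the probability of that outcome and both shares stay bounded away from zero, so the payments remain nonnegative.

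Each prover now expects $1$ from delivering and $0$ from not delivering. Thus $\mathbf s$ is an equilibrium, and $\mathrm{OPT}\le L'<L\le\min\{D,S\}$. ∎
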